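# The p-Centre Problem—A Short Proof of Polynomial Solvability for Fixed p

Claude

*Autonomous unpublished manuscript*

In the weighted planar p-centre problem, p facilities are placed so that the largest weighted Euclidean distance from any of n demand points to its nearest facility is as small as possible. Drezner showed that for fixed p the problem can be solved exactly in $O(n^{2p+1}\log n)$ operations on real numbers. We give a short self-contained proof. Letting the intersection points of pairs of circles move with the radius turns the problem into one about intervals on a line. The proof needs no theory of the 1-centre problem, no Helly-type theorem and no bisection on the radius.

## INTRODUCTION

LET $A_1,\dots,A_n$ be demand points in the plane, with positive weights $w_1,\dots,w_n$. The p-centre problem is:

$$\underset{X_1,\dots,X_p}{\text{minimize}}\ \ \max_{1\le k\le n}\ \min_{1\le j\le p}\ w_k|X_j-A_k|, \tag{1}$$

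where $X_1,\dots,X_p$ are points of the plane and $|\cdot|$ is Euclidean length. Throughout, p is fixed. An arithmetic operation, a comparison or a square root takes one unit of time. General position is not assumed, and demand points may coincide.

Drezner<sup>1</sup> proved that (1) is solvable in polynomial time. His descent algorithm takes time $O(n^{2p+4})$, and a variant with bisection takes time $O(n^{2p+1}\log n)$. Both bounds depend on two results from earlier papers. One is the *three-point property*: a 1-centre is determined by at most three demand points.<sup>2</sup> The other says that, for a given radius, only $O(n^2)$ sets of demand points need be considered for each facility.<sup>3</sup>

We show that the three-point property can be dispensed with. The next section proves the sharper of Drezner's two bounds without using any outside result, and then compares the proof with earlier ones. The last two sections draw further consequences from the same two lemmas, for his descent algorithm and for his modified problem.

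It is convenient to work with the square of the objective. Let $c_k=1/w_k^2$. For $t\ge0$, say that $X$ *covers* demand point $k$ *at level* $t$ if

$$|X-A_k|^2\le c_kt.$$

These points $X$ form *disc k*, and its boundary is *circle k*. A level is *feasible* if some p points together cover all demand points at that level. Problem (1) asks for the least feasible level and for p points attaining it.

## AN OPTIMAL ALGORITHM

We confine the facilities to at most $n^2$ curves, each parametrized by the level. Once a curve has been chosen for every facility, the level is the only unknown.

*Definition 1: tracks*

Let $P_{ii}(t)$ be the top of circle $i$ at level $t$. If $A_i\ne A_j$, let $P_{ij}(t)$ be the common point of circles $i$ and $j$ that lies on or to the left of the directed line from $A_i$ to $A_j$, whenever the circles meet. These functions of $t$ are called *tracks*.

There are at most $n^2$ tracks. If $A_i\neq A_j$, every common point of circles $i$ and $j$ is $P_{ij}(t)$ or $P_{ji}(t)$. The first lemma is a familiar observation in planar covering,<sup>3–6</sup> and we include its proof.

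*Lemma 1:*

For every point $X$ and level $t$ there is a track $P$, defined at $t$, such that $P(t)$ covers at level $t$ every demand point that $X$ covers at that level.

*Proof:*

If $X$ covers nothing, take $P_{11}$. Otherwise, let $K$ be the intersection of the discs that contain $X$, and let $Y$ be a highest point of this compact set. Then $Y$ covers everything that $X$ covers. It is on the boundary of at least one of these discs, since otherwise it could be raised.

If $Y$ is on two distinct circles, their centres differ, so $Y=P_{ij}(t)$ for some $i,j$. If not, $K$ coincides near $Y$ with a single disc, say disc $i$. Then $Y$ is the top of that disc, $P_{ii}(t)$. □

### The levels at which a track covers a demand point

We first write a track in coordinates. For $A_i\ne A_j$, let $U=A_j-A_i$, and let $V$ be $U$ turned anticlockwise through a right angle. The point $A_i+\lambda U+\mu V$ lies on circles $i$ and $j$ exactly when

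$$(\lambda^2+\mu^2)|U|^2=c_it,\qquad ((\lambda-1)^2+\mu^2)|U|^2=c_jt.$$

Subtraction gives $\lambda=\lambda(t)=\tfrac12+(c_i-c_j)t/(2|U|^2)$. Hence

$$P_{ij}(t)=A_i+\lambda(t)U+\sqrt{q(t)}\,V,\qquad q(t)=\frac{c_it}{|U|^2}-\lambda(t)^2. \tag{2}$$

Formula (2) also gives $P_{ii}$, with $U=(1,0)$, $V=(0,1)$ and $\lambda(t)=0$. In both cases the track is defined exactly when $q(t)\ge0$, and this inequality forces $t\ge0$.

*Definition 2: covering levels*

$T(P,k)$ is the set of all $t$ such that $P(t)$ is defined and covers demand point $k$ at level $t$.

*Lemma 2:*

$T(P,k)$ is a union of at most five closed intervals, which can be found in constant time. (An interval may be a single point or be unbounded above.)

*Proof:*

Let $P$ be given by (2), and put $W=A_i-A_k$. Since $P(t)$ is on circle $i$,

$$|P(t)-A_k|^2=c_it+2(P(t)-A_i)\cdot W+|W|^2.$$

Thus $t\in T(P,k)$ if and only if

$$q(t)\ge0\quad\text{and}\quad L(t)+b\sqrt{q(t)}\le0, \tag{3}$$

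where $L(t)=(c_i-c_k)t+2\lambda(t)\,U\cdot W+|W|^2$ and $b=2V\cdot W$.

The sign (positive, zero or negative) of a sum $u+v$ is determined by the signs of $u$, $v$ and $u^2-v^2$. So the truth of (3) depends on $t$ only through the signs of the polynomials

$$L,\qquad q,\qquad L^2-b^2q,$$

whose degrees are at most 1, 2 and 2. Those that are not identically zero have at most five real roots in all. Cut the real line at these roots. On each open piece, (3) holds everywhere or nowhere. Testing the roots and one point of each piece therefore determines $T(P,k)$.

By (3), this set is closed and lies in $[0,\infty)$. Each of its components is therefore a closed interval that starts at one of the roots. □

For example, take unit weights, $A_1=(-1,0)$ and $A_2=(1,0)$. Then $P_{12}(t)=(0,\sqrt{t-1})$ for $t\ge1$. This track covers a demand point at $(0,2)$ for $t\ge25/16$. It covers one at $(0,-\tfrac12)$ for $1\le t\le25/16$, so a track can lose a demand point as the level rises.

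### Finding the least feasible level

By Lemma 1, each facility can be moved to a track without losing any demand point. The set of feasible levels is therefore

$$\bigcup_{(Q_1,\dots,Q_p)}\ \ \bigcap_{k=1}^{n}\ \bigl[\,T(Q_1,k)\cup\dots\cup T(Q_p,k)\,\bigr], \tag{4}$$

where $(Q_1,\dots,Q_p)$ runs through all p-tuples of tracks, with repetition allowed. The following algorithm finds the least element of (4).

*Algorithm for the p-centre problem*

Set $t^*=\infty$, and carry out Steps 1–4 for every p-tuple of tracks.

Step 1: List the intervals of all the sets $T(Q_j,k)$, labelling each by its demand point $k$.

Step 2: Sort their finite endpoints. Among equal endpoints, put left endpoints first.

Step 3: Scan the endpoints in order. Maintain the number $m_k$ of intervals with label $k$ that have begun and not ended, and the number $m$ of labels with $m_k>0$. Stop at the first endpoint $t$ at which $m=n$.

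Step 4: If there is such a $t$ and $t<t^*$, set $t^*=t$ and $X_j=Q_j(t)$ for $j=1,\dots,p$. (If $Q_j$ is undefined at $t$, facility $j$ is not needed and may be put at $A_1$.)

*Theorem 1:*

For fixed p and arbitrary positive weights, the algorithm finds an optimal solution $X_1,\dots,X_p$ of (1), with value $\sqrt{t^*}$. It takes time $O(n^{2p+1}\log n)$ and memory $O(n)$.

*Proof:*

Fix a tuple, and let $S$ be the corresponding intersection in (4). If $S$ is not empty, it has a least element, because it is closed and bounded below. That element is the left endpoint of a listed interval, since otherwise it could be decreased within all the intervals that contain it.

When the scan is at $t$, every interval being counted contains $t$. Just after the last left endpoint equal to $t$, all intervals containing $t$ are being counted. Hence Step 3 finds the least element of $S$, or finds that $S$ is empty. Large levels are feasible, so (4) is not empty, and the final $t^*$ is its least element. The recorded points cover all demand points at that level.

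There are at most $n^{2p}$ tuples. By Lemma 2, each has at most $5pn$ intervals, so it is handled in time $O(n\log n)$ and memory $O(n)$. The memory is reused for the next tuple. □

Note that the sorting can be shared, at the cost of $O(n^3)$ memory. Sort the endpoints belonging to each track once, and in Step 2 merge p sorted lists. The time becomes $O(n^{2p+1}+n^3\log n)$, which is $O(n^{2p+1})$ for $p\ge2$.

### Comparison with earlier proofs

The simplest earlier route to the bound of Theorem 1 that we know is Drezner's bisection argument,<sup>1</sup> with circle intersection points<sup>3–5</sup> in place of his maximal sets. It has four parts:

(i) the three-point property, which is usually derived from the theorem of Helly or that of Carathéodory;
(ii) the solution of the weighted 1-centre problem for two and for three points, which by (i) yields a list containing the optimal radius;
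(iii) a statement such as Lemma 1, which yields a test for one radius;
(iv) bisection on the sorted list.

The present proof keeps (iii). It replaces (ii) by the single inequality (3), with no separate cases for collinear points, for equal weights, or for triples in which only two points bind. It replaces (iv) by a scan. Part (i) disappears, and so does any separate argument for the existence or uniqueness of a centre. One can also prove polynomiality from (i) and (ii) alone, by enumerating triples,<sup>1</sup> but the exponent then grows like $3p$ instead of $2p$.

The tools used here are standard. Candidate sets built from circle intersections go back to Drezner,<sup>3</sup> Mehrez and Stulman<sup>4</sup> and Church.<sup>5</sup> The version with one extreme point on each circle appears, for example, in Petručeņa,<sup>6</sup> who also describes the usual endpoint scan for arcs at a fixed radius. Treating the optimal value as an unknown, and examining the roots of the polynomials that govern each comparison, is the idea behind Megiddo's parametric search.<sup>7</sup> Our contribution is to combine these tools in identity (4), which gives all feasible levels at once, so that no test for a single radius is ever called.

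Faster methods exist. For equal weights, Hwang, Lee and Chang<sup>8</sup> improved an earlier bound of $O(n^{2p-1}\log n)$ to $n^{O(\sqrt p)}$. Under the Exponential Time Hypothesis, the order of this exponent is best possible.<sup>9</sup>

## THE DESCENT ALGORITHM

Theorem 3 of Drezner<sup>1</sup> is stated for his descent algorithm. We now show that the two lemmas also give the bound for that method.

For a non-empty set $I$ of demand points, let $F(I)$ be the optimal value when one facility serves $I$. The value of a partition of the demand points into at most p parts is the largest $F(I)$ among its parts. Given $F_0>0$, a *maximal set* is a set $I$ that is maximal under inclusion subject to $F(I)<F_0$.

The descent starts from any such partition. Let $F_0$ be the current value, and stop if $F_0=0$. An iteration lists the maximal sets and tries every choice of at most p of them. If some choice contains all demand points, deleting repeated points gives a partition of smaller value, and the descent continues from it. If no choice does, the current partition is optimal, because the parts of a better one would extend to maximal sets.

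*Theorem 2:*

The descent makes at most $5n^3$ iterations, and each has at most $n^2$ maximal sets. For fixed p it can be carried out in time $O(n^{2p+4})$.

*Proof:*

Let $E$ be the set of left endpoints of the intervals of all the sets $T(P,k)$. By Lemma 2, $|E|\le5n^3$. By Lemma 1, $F(I)^2$ is the least element of $\bigcup_P\bigcap_{k\in I}T(P,k)$. As in the proof of Theorem 1, it belongs to $E$. In particular, $0\in E$. The successive values of $F_0^2$ are distinct members of $E$, which bounds the number of iterations.

Let $s$ be the largest member of $E$ smaller than $F_0^2$. Then $F(I)<F_0$ if and only if $F(I)^2\le s$. By Lemma 1, this holds if and only if $I$ is contained in $\{k\mid s\in T(P,k)\}$ for some track $P$. The maximal sets are thus the maximal members of a family of at most $n^2$ sets, and pairwise comparison finds them in time $O(n^5)$.

Trying all choices takes time $O(n^{2p+1})$. Evaluating the new partition takes time $O(n^3\log n)$, by Theorem 1 with one facility. For $p\ge2$ the total is $O(n^{2p+4})$. For $p=1$ there is only one partition, and hence at most one iteration. □

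The two counts do not depend on how the maximal sets are listed. They therefore apply equally to Drezner's implementation, which lists them from sets of up to three demand points.

## THE MODIFIED p-CENTRE PROBLEM

In the modified problem,<sup>1</sup> each demand point also has a positive importance, and a radius $F_0\ge0$ is given. The p facilities are to cover the greatest total importance at level $F_0^2$. Write $G(t)$ for the greatest total at level $t$. By Lemma 1, it suffices to evaluate all tuples of tracks at $t=F_0^2$, which gives Drezner's bound of $O(n^{2p+1})$. For $p\ge2$, the scan solves the problem for all radii within the same bound.

*Theorem 3:*

For fixed p, the whole step function $G$, with optimal locations for each step, can be found in time $O(n^{2p+1}+n^3\log n)$.

*Proof:*

Use the algorithm with shared sorting, and run every scan to its end. In place of $m$, maintain the total importance of the labels with $m_k>0$. With each of the $O(n^3)$ left endpoints, store the largest total seen just after processing it, together with the corresponding facility locations. We claim that $G(t)$ is the largest total stored at an endpoint not exceeding $t$.

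Locations stored at $s\le t$ cover at least the stored total at level $s$, and hence also at level $t$. Conversely, by Lemma 1 some tuple attains $G(t)>0$ at level $t$. In the scan of that tuple, just after the last left endpoint not exceeding $t$, every interval containing $t$ is being counted. The total stored there is thus at least $G(t)$, and the claim follows.

It remains to sort the left endpoints and take running maxima, which takes time $O(n^3\log n)$. □
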